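# Attaining the Quantum Information Bottleneck Function Can Require an Infinite Rate of Entanglement

Claude

*Autonomous unpublished manuscript*

**Abstract.** The quantum information bottleneck function determines the rate region of quantum source coding with a helper, when helper and decoder share unlimited entanglement. Datta, Hirche and Winter asked whether this entanglement is needed, and whether the auxiliary system in the formula has bounded dimension. It is now known that the optimum for one copy of a source need not be attained in finite dimension. That leaves open whether block codes can attain it with finitely many ebits per symbol.

We show that in general they cannot. We exhibit a source, with a six-dimensional helper system and a qutrit to be compressed, and an achievable rate pair which no finite entanglement rate attains. Coming within $\varepsilon$ of this pair costs $\Theta(\log(1/\varepsilon))$ ebits per symbol.

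We also give a regularized formula for the region at every entanglement rate, and show that the advantage of entanglement can be essentially maximal. Given a bound on the helper's qubit and ebit rates, there are sources of large dimension for which her message is almost useless, whereas with more entanglement each of her qubits saves the sender almost one qubit. All results concern the task of Hsieh and Watanabe, with asymptotically vanishing error.

## I. Introduction

Let $X$ and $Y$ be random variables on finite alphabets, where $X$ is observed and $Y$ is the quantity of interest. The information bottleneck (IB) method of Tishby *et al.* [1] replaces $X$ by a summary $W$. The least cost of a summary that keeps $a$ bits about $Y$ is the *IB function*

$$R(a)=\min_{p(w|x):\ I(Y;W)\ge a} I(X;W).$$

By the work of Witsenhausen and Wyner [2], this function is convex, and the minimum is attained with an alphabet for $W$ whose size is bounded in terms of that of $X$.

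### Operational meaning in the classical case

In the Wyner-Ahlswede-Körner (WAK) problem [3], [4], a sender compresses $Y^n$ while a helper separately describes $X^n$ to the decoder. A helper rate $R(a)$ is necessary and sufficient for lowering the sender's rate from $H(Y)$ to $H(Y)-a$. The helper and the decoder need not share anything in advance. This paper is about the failure of that last property for quantum sources.

## II. Quantum information bottleneck

All systems are finite-dimensional, $H$ is the von Neumann entropy, and $\log$ has base 2. The letters $c,C$ denote positive absolute constants, which may change from line to line.

For a source $\rho_{XY}$ with purification $\psi_{XYR}$, the quantum IB function of Grimsmo and Still [5] and Salek *et al.* [6] can be written as

$$R_q(a)=\inf_{\mathcal N^{X\to W}:\ I(W;Y)\ge a} I(W;YR).$$

Datta, Hirche and Winter [7] proved that it is convex. Using a theorem of Hsieh and Watanabe [8], they also showed that it describes the quantum WAK problem. With unlimited entanglement between helper and decoder, the achievable pairs of qubit rates form the closure of the set of $(Q_X,Q_Y)$ with

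$$Q_X\ge \tfrac12 I(W;YR),\qquad Q_Y\ge H(Y)-\tfrac12 I(W;Y) \tag{1}$$

for some channel $\mathcal N^{X\to W}$ [7, Theorem 2]. They left open whether the entanglement is necessary and whether $|W|$ can be bounded.

Dimension bounds for auxiliary quantum systems were studied by Beigi and Gohari [9] and recently by Stav [10]. Ahmed and Smith [11] proved that the squashed entanglement of a dephased Bell pair is not attained by any finite-dimensional extension. Wolff *et al.* [12] deduced from this a qubit source whose bottleneck optimum is not attained by any finite-dimensional $W$. This is the earlier result closest to ours. A need for unboundedly large entangled states also arises for multiple access channels built from nonlocal games [13].

The non-attainment results of [11], [12] concern one copy of the source, and do not by themselves limit codes. A code could serve many symbols with one large entangled state. Moreover, the protocol behind (1) pays for the entropy of $W$, which can stay bounded while its dimension diverges.

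We exclude both possibilities for an explicit source. Section III extends (1) to limited entanglement. Section IV contains the main result, which rests on a lower bound for $\frac1n\log|W|$ that holds at every block length $n$ and diverges as the optimum is approached. Section V shows how large the loss from limited entanglement can be.

## III. Operational interpretation with limited entanglement

### The task

We use the task of [7], [8]. Alice (the helper) holds $X^n$ and Bob (the sender) holds $Y^n$, in the state $\psi^{\otimes n}$. Alice and Charlie (the decoder) share a pure state on $T_XT_C$.

Alice applies an isometry $X^nT_X\to MV$ and sends $M$ to Charlie. Bob applies an isometry $Y^n\to\widetilde M\widetilde V$ and sends $\widetilde M$. Charlie applies a channel from $MT_C\widetilde M$ to $MT_CY^n$. He must reproduce, with fidelity tending to 1, the pure state that $MT_CY^nR^nV$ had after Alice's encoding.

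A triple $(Q_X,Q_Y,E)$ is *achievable* if there is such a sequence of codes for which $\frac1n\log|M|$, $\frac1n\log|\widetilde M|$ and $\frac1n\log|T_C|$ have upper limits at most $Q_X$, $Q_Y$ and $E$. The achievable set is closed, and it is convex by time sharing. The following description is a direct adaptation of the proof of (1).

**Theorem 1.** *The achievable set is the closure of the set of nonnegative triples for which some $n$ and some isometry $X^n\to WV$, applied to $\psi^{\otimes n}$, satisfy*

$$nQ_X\ge\tfrac12 I(W;Y^nR^n),\qquad nQ_Y\ge nH(Y)-\tfrac12 I(W;Y^n),\qquad n(Q_X+E)\ge\log|W|. \tag{2}$$

*Proof.* Purity gives $I(Y^n;R^nV)=2nH(Y)-I(W;Y^n)$.

*(Achievability.)* Take many blocks of length $n$. State splitting [14], [15] delivers $W$ to Charlie and leaves $V$ with Alice. Per block it uses $\frac12I(W;Y^nR^n)$ qubits and $\frac12I(W;V)$ ebits, and these costs add up to $H(W)\le\log|W|$. Alice creates any missing ebits by sending qubits. Coherent state merging [15] then transfers $Y^n$ with $\frac12I(Y^n;R^nV)$ qubits per block and no entanglement. Finally, Charlie undoes the decoding step of state splitting.

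*(Converse.)* Given a code, put $W=MT_C$, so that $\log|W|=\log|M|+\log|T_C|$. Since $T_C$ is independent of $Y^nR^n$,

$$I(W;Y^nR^n)=I(M;Y^nR^n|T_C)\le2\log|M|.$$

The target state is pure, so $\widetilde V$ asymptotically decouples from $R^nV$. We may assume $\log|\widetilde V|=O(n)$, and the Alicki-Fannes inequality [16] then gives $I(\widetilde V;R^nV)=o(n)$. Hence

$$I(Y^n;R^nV)=I(\widetilde M\widetilde V;R^nV)\le2\log|\widetilde M|+o(n).\qquad\blacksquare$$

## IV. A source that needs an infinite entanglement rate

Fix a real number $\alpha$. For $x,y\in\mathbb Z^2$ define

$$\chi(x,y)=e^{i\pi\alpha(x_1y_2-x_2y_1)} .$$

This phase is multiplicative in each argument, and $\chi(y,x)=\overline{\chi(x,y)}$. It is the cocycle of the rotation algebra, which has no finite-dimensional representation when $\alpha$ is irrational.

Label a qutrit basis by $\Delta=\{(0,0),(1,0),(0,1)\}$. The source is

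$$|\psi_\alpha\rangle=\frac13\sum_{a,b\in\Delta}\chi(a,b)\,|a+b\rangle_X|a\rangle_Y|b\rangle_R .$$

Here $|X|=6$, $H(X)=2\log3-\frac23$ and $H(Y)=\log3$. Put

$$Q_X^*=\tfrac12H(X),\qquad Q_Y^*=\tfrac12\log3 .$$

For $0<\varepsilon\le1$, let $E_\alpha(\varepsilon)$ be the least $E$ such that $(Q_X^*+\varepsilon,Q_Y^*+\varepsilon,E)$ is achievable.

**Theorem 2.** *For the source $\psi_\alpha$ the following hold.*

1. *For every $\alpha$, the pair $(Q_X^*,Q_Y^*)$ lies on the boundary of the region (1), and $E_\alpha(\varepsilon)\le2\log(3/\varepsilon)$.*
2. *If $\alpha$ is irrational, then $E_\alpha(\varepsilon)\to\infty$ as $\varepsilon\to0$. Hence for every finite entanglement rate, the set of achievable pairs is strictly smaller than the region (1).*
3. *If $\alpha=\sqrt2$, then $E_\alpha(\varepsilon)\ge c\log(1/\varepsilon)-C$.*

To prove this, we assign to each isometry $X^n\to WV$ its *deficit*

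$$\Gamma=2H(WY^n)-H(W)-H(V).$$

Expanding the mutual informations gives

$$\tfrac12I(W;Y^nR^n)+2\Big[nH(Y)-\tfrac12I(W;Y^n)\Big]=n(Q_X^*+2Q_Y^*)+\tfrac12\Gamma. \tag{3}$$

Let $u$ be the difference of two independent binomial variables with parameters $(k,\frac13)$. Write $\|t\|_{\mathbb T}$ for the distance from $t$ to the nearest integer, and define

$$\eta_k=\mathbb E\exp\big(-k\|\alpha u\|_{\mathbb T}^2\big).$$

**Proposition 3.** *There are absolute constants $c_0,C>0$ such that, for all $\alpha$, all $n$, all isometries $X^n\to WV$ and all $k\ge2$, we have $\Gamma\ge0$ and*

$$\frac\Gamma n\le c_0k^{-19}\quad\Longrightarrow\quad \frac1n\log|W|\ge\frac1{32}\log\frac1{\eta_k}-C .$$

The proof is in the appendix. It uses recovery maps on $W$ and on $V$ to extend each of $n/4$ source symbols to a chain of $2k$ qutrits. These chains are highly entangled across their middle, which forces $W$ to be large.

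Iterating a recovery map to produce an extension is an idea of Li and Winter [17]. The difficulty here is that a number of maps proportional to $n$ act on the same system $W$. We show that each symbol nevertheless suffers a small disturbance, bounded independently of $n$.

*Proof of Theorem 2.* Let $\Lambda=\{1,\dots,L\}^2$ and consider the isometry

$$|m\rangle_X\mapsto\frac1L\sum_{x\in\Lambda}\chi(x,m)\,|x\rangle_W|x+m\rangle_V .$$

It produces the state

$$\frac1{3L}\sum_{x,a,b}\chi(x,a)\,\chi(x+a,b)\,|x\rangle_W|a\rangle_Y|b\rangle_R|x+a+b\rangle_V .$$

The marginals on $W$ and on $V$ are diagonal, with $H(V)\ge H(W)=2\log L$. The marginal on $WY$ is supported on the span of the vectors $\sum_{x+a=y}\chi(x,a)|x,a\rangle$ with $y\in\Lambda+\Delta$, so $H(WY)\le2\log(L+1)$. Therefore

$$I(W;YR)\le H(X),\qquad I(W;Y)\ge\log3-2\log(1+1/L).$$

Theorem 1 with $L=\lceil2/\varepsilon\rceil$ gives the upper bound on $E_\alpha$. Letting $L\to\infty$ shows that $(Q_X^*,Q_Y^*)$ belongs to the region (1). By (3) and $\Gamma\ge0$, it minimizes $Q_X+2Q_Y$ there. This proves part 1.

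Now let $(Q_X^*+\varepsilon,Q_Y^*+\varepsilon,E)$ be achievable. By Theorem 1, some isometry satisfies (2) once all three rates are raised by $\varepsilon$. For this isometry, (3) gives $\Gamma/n\le12\varepsilon$, and $\frac1n\log|W|\le E+C$. For small $\varepsilon$, Proposition 3 yields

$$E_\alpha(\varepsilon)\ge\frac1{32}\log\frac1{\eta_k}-C,\qquad k=\Big\lfloor\big(c_0/(12\varepsilon)\big)^{1/19}\Big\rfloor. \tag{4}$$

If $\alpha$ is irrational, then for each integer $h\ne0$,

$$\mathbb E\,e^{2\pi ih\alpha u}=\big|(2+e^{2\pi ih\alpha})/3\big|^{2k}\to0\qquad(k\to\infty).$$

So $\alpha u$ modulo 1 converges in distribution to the uniform law, and $\eta_k\to0$. This proves part 2.

For $\alpha=\sqrt2$ we have $\|\alpha s\|_{\mathbb T}\ge1/(4|s|)$ for all integers $s\neq0$. The points $\alpha s$ with $|s|\le k^{3/5}$ are thus at mutual distance at least $k^{-3/5}/8$ modulo 1. At most $Ck^{1/5}$ of them satisfy $\|\alpha s\|_{\mathbb T}\le k^{-2/5}$. Each value of $u$ has probability at most $Ck^{-1/2}$, and Chebyshev's inequality gives $\Pr[|u|>k^{3/5}]\le k^{-1/5}$. Hence

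$$\eta_k\le Ck^{-3/10}+k^{-1/5}+e^{-k^{1/5}}\le Ck^{-1/5},$$

and (4) gives part 3. $\blacksquare$

## V. The size of the entanglement advantage

Let

$$s_E(Q)=H(Y)-\min\{Q_Y:(Q,Q_Y,E)\text{ is achievable}\}$$

be the rate that the helper saves the sender. Theorem 1 and data processing give $0\le s_E(Q)\le Q$. A single source can come close to both bounds, depending on $E$.

**Theorem 4.** *For all $L,\varepsilon>0$ there are a finite-dimensional source and a finite $E'$ such that, for all $0\le Q\le L$,*

$$s_L(Q)\le\varepsilon\qquad\text{and}\qquad s_{E'}(Q)\ge Q-\varepsilon .$$

We use antisymmetric states, which are known to separate assisted from unassisted simulation of a *given* channel [18], [19]. Here the helper may choose her channel, so a different converse is needed. The extension by further fermions comes from Christandl, Schuch and Winter [20].

*Proof.* Let $m=Kj$ and $d\ge2m$, with positive integers $K,j,d$ to be chosen. Let $\rho_{YR}$ be maximally mixed on the antisymmetric subspace $\wedge^m\mathbb C^d$, where $Y$ consists of $j$ particles and $R$ of the others. Let $X$ purify it.

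The maximally mixed state on $\wedge^{m+1}\mathbb C^d$ extends $\rho_{YR}$ by one particle $W$, so it arises from a channel on $X$. The mutual information between $W$ and $t$ other particles is $\log\frac{(t+1)d}{d-t}$. Thus

$$\log(j+1)\le I(W;Y)\le I(W;YR)\le\log(j+1)+\log(2K).$$

Take $E'=\log d$. If $\log(j+1)\ge2L$, time sharing with a silent helper gives

$$s_{E'}(Q)\ge Q-\frac{L\log(2K)}{\log(j+1)}\qquad(Q\le L). \tag{5}$$

For the converse, take any isometry $X^n\to WV$. Let $f(t)$ be the mutual information between $W$ and a system made of $t$ particles from each of the $n$ symbols. By antisymmetry, the choice of particles is irrelevant. Let $A$ and $B$ be disjoint such systems, with $a$ and $b$ particles per symbol, and put $p_0=\binom{a+b}{a}^{-1}$. Then

$$f(a)+f(b)-f(a+b)=I(A;B)-I(A;B|W),\qquad I(A;B)=n\big(\log(1/p_0)+o(1)\big). \tag{6}$$

Here and below, $o(1)$ refers to $d\to\infty$ at fixed $m$, uniformly in $n$ and $W$.

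By the theorem of Fawzi and Renner [21], some channel $\mathcal R:W\to WB$ satisfies

$$I(A;B|W)\ge-2\log F\big(\rho_{ABW},\mathcal R(\rho_{AW})\big),$$

where $F(\rho,\sigma)=\|\sqrt\rho\sqrt\sigma\|_1$. Let $\tilde\rho$ be the $AB$ marginal of $\mathcal R(\rho_{AW})$, and let $P$ project onto $\wedge^{a+b}\mathbb C^d$. Since $\rho_{AB}$ is supported on $P^{\otimes n}$,

$$I(A;B|W)\ge-\log\operatorname{Tr}\tilde\rho P^{\otimes n}. \tag{7}$$

Group the permutations in the antisymmetrizer by the number $r$ of particles they move from the first group to the second. The compression of $P$ to $\wedge^a\mathbb C^d\otimes\wedge^b\mathbb C^d$ then equals that of $\sum_r(-1)^rp_rU_r$. Here $U_r$ swaps $r$ particles of one group with $r$ of the other, and $(p_r)$ is a probability vector with $p_0$ as above.

Consider a term $U=U_{r_1}\otimes\dots\otimes U_{r_n}$ with $s$ nonzero indices. It swaps subsystems $A'$ and $B'$, where $\|\rho_{A'}\|_\infty\le d^{-s}$. If $\mathcal R':W\to B'$ is the marginal channel, then

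$$\operatorname{Tr}\tilde\rho\,U=\sum_{v,w=1}^{|W|}\operatorname{Tr}\big[\langle v|\rho_{A'W}|w\rangle\,\mathcal R'(|v\rangle\langle w|)\big].$$

The first factor has operator norm at most $d^{-s}$ by Cauchy-Schwarz, and the second has trace norm at most 1. With $\theta=(\log d)^{-1/2}$ we obtain

$$|\operatorname{Tr}\tilde\rho\,U|\le\min\{1,|W|^2d^{-s}\}\le|W|^{2\theta}d^{-\theta s}.$$

Summing over the terms gives $\operatorname{Tr}\tilde\rho P^{\otimes n}\le|W|^{2\theta}(p_0+d^{-\theta})^n$. Since $d^{-\theta}\to0$, equations (6) and (7) give

$$f(a)+f(b)-f(a+b)\le2\theta\log|W|+n\,o(1).$$

Add these inequalities for $a=j$ and $b=j,2j,\dots,(K-1)j$, divide by $K$, and apply Theorem 1. The result is

$$s_E(Q)\le Q/K+\theta\,(Q+E)+o(1). \tag{8}$$

Choose $K\ge2L/\varepsilon$, then $j$ large enough for (5), and finally $d$ large enough for (8). $\blacksquare$

## VI. Conclusions

The unlimited entanglement in the operational interpretation of the quantum IB function cannot be replaced by any finite rate, even one that depends on the source. In particular, no dimension bound of the form $|W|\le D^n$, with $D$ depending on the source, recovers the region (1) in general.

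Several questions remain. We do not know whether a two-qubit source can need an infinite entanglement rate, or whether the entanglement cost for a fixed source can grow faster than $\log(1/\varepsilon)$. The constant in part 3 of Theorem 2 has not been optimized. Our results also do not decide whether $R_q$ can be computed to a prescribed accuracy.

## Appendix: Proof of Proposition 3

We prepare three tools. The first two use the complex interpolation approach to recovery maps of [22], [23]. Inner products of operators are Hilbert-Schmidt, and identity factors are often omitted.

On two qutrits, define the *twisted swap*

$$S|a,b\rangle=\chi(b,a)^2|b,a\rangle .$$

It is a Hermitian unitary, and $S_{YR}|\psi_\alpha\rangle=|\psi_\alpha\rangle$. An ordered pair of qutrits *passes* if a measurement of $S$ gives $+1$, and otherwise it *fails*.

For $x\in\mathbb Z^2$ let $Z_x|a\rangle=\chi(x,a)^2|a\rangle$. Then $Z_xZ_y=Z_{x+y}$, and $Z_x\otimes Z_x$ commutes with $S$. For an operator $\xi$ on $WA$,

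$$S_{AB}\big(\xi\otimes|b\rangle\langle b|_B\big)S_{AB}=|b\rangle\langle b|_A\otimes\big(Z_b\xi Z_b^\dagger\big)_{WB}. \tag{9}$$

### (I) From entropy to overlap

**Lemma 5.** *Let $\rho$ be a full-rank state on $WAB$, and let $\tau>0$ on $WAB$ satisfy $\operatorname{Tr}_B\tau=\rho_W\otimes1_A$. Put*

$$\gamma=\operatorname{Tr}\rho\,(\log\rho-\log\rho_{WA}+\log\rho_W-\log\tau),\qquad G=\rho_{WA}^{1/4}\rho_W^{-1/4}\tau^{1/4}.$$

*Then $\gamma\ge0$ and $\langle\rho^{1/2},GG^\dagger\rangle\ge1-\gamma/2$.*

*Proof.* The entire function

$$g(z)=\operatorname{Tr}\rho^{1-z}\rho_{WA}^z\rho_W^{-z}\tau^z$$

is bounded on the strip $0\le\operatorname{Re}z\le\frac12$, with $g(0)=1$ and $g'(0)=-\gamma\ln2$. On $\operatorname{Re}z=0$ we have $|g|\le1$. On $\operatorname{Re}z=\frac12$, Cauchy-Schwarz gives

$$|g(z)|^2\le\operatorname{Tr}\rho_{WA}\,\rho_W^{-z}\tau\rho_W^{-\bar z}=1,$$

as one sees by tracing out $B$ first. So $h=1-\operatorname{Re}g$ is a nonnegative harmonic function on the strip.

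The map $z\mapsto\tan\pi z$ takes the open strip conformally onto the right half-plane. Harnack's inequality there gives $h(\frac14)\le h(x)/\tan\pi x$ for $0<x<\frac14$. Letting $x\to0$ gives $0\le h(\frac14)\le\gamma\ln2/\pi$. Hence $\gamma\ge0$ and $h(\frac14)\le\gamma/4$. Finally,

$$\langle\rho^{1/2},GG^\dagger\rangle=\|\rho^{1/4}G\|_2^2\ge|g(\tfrac14)|^2\ge1-2h(\tfrac14).\qquad\blacksquare$$

We use two cases.

- **(a)** If $\tau=\rho_{WB}\otimes1_A$, then $\gamma=I(A;B|W)$.
- **(b)** If $S\rho S=\rho$, take $\tau=S(\rho_{WA}\otimes1_B)S$, which is admissible by (9). Then $\gamma=2H(WA)-H(W)-H(WAB)$.

By continuity, the quantity in (b) is nonnegative also without the rank assumption. This is an instance of strong subadditivity for commuting squares [24].

### (II) From overlap to trace distance

For a channel $\mathcal M$ and an operator $\mu>0$ with $\nu=\mathcal M(\mu)>0$, define

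$$K_{\mathcal M}(\xi)=\nu^{-1/4}\mathcal M(\mu^{1/4}\xi\mu^{1/4})\nu^{-1/4}.$$

When the reference operators match, this assignment respects composition of channels.

**Lemma 6.** *The map $K_{\mathcal M}$ is a Hilbert-Schmidt contraction. Suppose moreover that $\operatorname{Tr}\mu=3$, that $\omega\le3\mu$ and $\rho\le3\nu$ are full-rank states, and that*

$$\operatorname{Re}\langle\rho^{1/2},K_{\mathcal M}(\omega^{1/2})\rangle\ge1-\delta .$$

*Then $\|\mathcal M(\omega)-\rho\|_1\le C\delta^{1/3}$.*

*Proof.* For $0\le\operatorname{Re}z\le1$ and real $v$, put

$$K_z(\xi)=\nu^{-z/2}\mathcal M\big(\mu^{z/2}\xi\mu^{(1-z)/2}\big)\nu^{-(1-z)/2},$$

$$\mathcal M_v(\xi)=\nu^{-iv/2}\mathcal M\big(\mu^{iv/2}\xi\mu^{-iv/2}\big)\nu^{iv/2}.$$

Let $L_l$ be Kraus operators of the channel $\mathcal M_v$, and put $D_l=\mu^{1/2}L_l^\dagger\nu^{-1/2}$. Then $K_{iv}(\xi)=\sum_lL_l\xi D_l$ and $\sum_lD_l^\dagger D_l=1$. It follows that

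$$K_{iv}(\xi)K_{iv}(\xi)^\dagger\le\mathcal M_v(\xi\xi^\dagger).$$

Thus $K_{iv}$ is a contraction. Also, $K_{iv}(\omega^{1/2})$ equals $\mathcal M_v(\omega)^{1/2}$ times an operator of norm at most 1, so

$$|\langle\rho^{1/2},K_{iv}(\omega^{1/2})\rangle|\le F(\rho,\mathcal M_v(\omega)).$$

Both conclusions hold for $K_{1+iv}$ as well, since $K_{1+iv}(\xi)=K_{iv}(\xi^\dagger)^\dagger$. The three-lines theorem shows that $K_{1/2}=K_{\mathcal M}$ is a contraction. The Poisson formula for the strip gives

$$\int_{\mathbb R}\frac{1-F(\rho,\mathcal M_v(\omega))}{\cosh\pi v}\,dv\le\delta .$$

We may assume $0<\delta\le1$. Then some $|v|\le\delta^{1/3}$ has $1-F(\rho,\mathcal M_v(\omega))\le C\delta^{2/3}$, and hence $\|\mathcal M_v(\omega)-\rho\|_1\le C\delta^{1/3}$.

It remains to remove the rotations. Take spectral decompositions $\omega=\sum_p\omega_p|e_p\rangle\langle e_p|$ and $\mu=\sum_q\mu_q|f_q\rangle\langle f_q|$. Let the random variable $\zeta$ equal $\ln(\mu_q/\omega_p)$ with probability $\omega_p|\langle e_p|f_q\rangle|^2$. Then

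$$\mathbb E\,e^{\zeta}=3,\qquad \mathbb E\,e^{-\zeta}=\operatorname{Tr}\omega^2\mu^{-1}\le3 .$$

Since $\zeta^2\le e^\zeta+e^{-\zeta}-2$, we get $\mathbb E\zeta^2\le4$. Consequently, for real $t$,

$$\|\mu^{it}\omega^{1/2-it}-\omega^{1/2}\|_2^2=\mathbb E|e^{it\zeta}-1|^2\le4t^2,$$

and so $\|\mu^{it}\omega\mu^{-it}-\omega\|_1\le4|t|$. The same bound holds for $\nu$ and $\rho$. Therefore

$$\|\mathcal M(\omega)-\rho\|_1\le\|\mathcal M_v(\omega)-\rho\|_1+4|v|\le C\delta^{1/3}.\qquad\blacksquare$$

### (III) Extending many symbols at once

**Lemma 7.** *Let $\rho$ be a state on $WA_1B_1\cdots A_NB_N$ in which every qutrit pair $A_iB_i$ passes with certainty. Put*

$$\gamma_{ii}=2H(WA_i)-H(W)-H(WA_iB_i),\qquad\gamma_{ij}=I(A_i;A_j|W)\quad(i\ne j),$$

*and $\gamma_i=\sum_j\gamma_{ij}$. For each $k\ge2$ there is a channel from $W$ to qutrits $A_i^{(r)}$, with $1\le i\le N$ and $1\le r<k$, such that each pair $A_i^{(r)}A_i^{(r-1)}$ fails with probability at most $C(k\gamma_i)^{1/3}$. Here $A_i^{(0)}=A_i$.*

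*Proof.* Mix $\rho$ with the maximally mixed state, with weight $\beta>0$. The result has full rank, commutes with every $S_{A_iB_i}$, and each pair fails in it with probability at most $\beta$. We prove the bound for this state, again called $\rho$, with an extra term $\beta$. The lemma follows as $\beta\to0$, by continuity of entropy and compactness of the set of channels.

*The channel.* Write $\sigma=\rho_W$ and $\omega_i=\rho_{WA_i}$. The maps

$$\mathcal R_{i,b}(\xi)=\omega_i^{1/2}\sigma^{-1/2}\big(\xi\otimes|b\rangle\langle b|\big)\sigma^{-1/2}\omega_i^{1/2},\qquad b\in\Delta,$$

form an instrument from $W$ to $W$ and a new qutrit. Their sum is the Petz map $\mathcal R_i$, and $\mathcal R_i(\sigma)=\omega_i$. Let $\mathcal E_i$ be $\mathcal R_i$ followed by discarding the new qutrit, so that $\mathcal E_i(\sigma)=\sigma$.

For $i=1,\dots,N$ in turn, apply the $i$-th instrument $k-1$ times. Call the new qutrits $A_i^{(1)},\dots,A_i^{(k-1)}$ and the outcomes $b_1,\dots,b_{k-1}$. Then correct each $A_i^{(r)}$ by $Z_{x_r}^\dagger$, where $x_r=b_1+\dots+b_r$ and $x_0=0$. At the end, discard $W$ and the outcomes.

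The correction on $A_i^{(r)}A_i^{(r-1)}$ equals $(Z_{x_r}^\dagger\otimes Z_{x_r}^\dagger)(1\otimes Z_{b_r})$, and its first factor commutes with $S$. Let $\omega'$ be the state of $WA_i^{(r-1)}$ just before step $r$, averaged over earlier outcomes. By (9), the pair fails with the same probability as the two qutrits of $\mathcal P_i(\omega')$, where $\mathcal P_i$ is the channel

$$\mathcal P_i(\xi)=\sum_b(\mathcal R_{i,b}\otimes\mathrm{id})(Z_b\xi Z_b^\dagger)=\omega_i^{1/2}\sigma^{-1/2}S(\xi\otimes1)S\,\sigma^{-1/2}\omega_i^{1/2}.$$

It therefore suffices to prove

$$\|\mathcal P_i(\omega_i)-\rho_{WA_iB_i}\|_1\le C\gamma_{ii}^{1/3},\qquad\|\omega'-\omega_i\|_1\le C(k\gamma_i)^{1/3}. \tag{10}$$

In both bounds we use the reference operator $\mu=\sigma\otimes1_{A_i}$. The order conditions of Lemma 6 hold because any state $\rho_{DQ}$ with $Q$ a qutrit satisfies $\rho_{DQ}\le3\rho_D\otimes1_Q$.

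*The first bound.* We have $\mathcal P_i(\mu)=\omega_i\otimes1$ and $K_{\mathcal P_i}(\omega_i^{1/2})=GG^\dagger$, with $G$ as in case (b) of Lemma 5. Lemmas 5 and 6 give the bound.

*The second bound.* The marginal of $W$ is $\sigma$ throughout the process. So for $r\ge2$ we have $\omega'=\mathcal R_i(\sigma)=\omega_i$ exactly. For $r=1$,

$$\omega'=\mathcal E_{i-1}^{k-1}\circ\dots\circ\mathcal E_1^{k-1}(\omega_i).$$

For $j\ne i$, let $\mathcal R_j$ and $\mathcal E_j$ act on $WA_i$, trivially on $A_i$. The definitions give

$$K_{\mathcal R_j}(\xi)=\omega_j^{1/4}\sigma^{-1/4}\xi\sigma^{-1/4}\omega_j^{1/4},\qquad T_j:=K_{\mathcal E_j}=K_{\mathcal R_j}^\dagger K_{\mathcal R_j}.$$

Thus $0\le T_j\le1$ as an operator on Hilbert-Schmidt space. Take the unit vector $\xi=\omega_i^{1/2}$. Case (a) of Lemma 5 gives $\|K_{\mathcal R_j}(\xi)\|_2\ge1-\gamma_{ij}/2$, and hence

$$\langle\xi,(1-T_j)\xi\rangle\le\gamma_{ij}.$$

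These errors add without square roots, as in Gao's union bound [25]. For $0\le T\le1$, the row $(T^{1/2},(1-T)^{1/2})$ is a contraction, so

$$\|Ty+(1-T)y'\|_2^2\le\langle y,Ty\rangle+\langle y',(1-T)y'\rangle. \tag{11}$$

Let $j_1,\dots,j_t$ list the maps applied to $\omega_i$, in order, and put $y_s=2\xi-T_{j_s}\cdots T_{j_1}\xi$. Then $y_0=\xi$ and

$$y_s=T_{j_s}y_{s-1}+(1-T_{j_s})2\xi .$$

By (11), $\|y_s\|_2^2\le\|y_{s-1}\|_2^2+4\gamma_{ij_s}$. Each index occurs fewer than $k$ times, so $\|y_t\|_2\le1+2k\gamma_i$. Consequently

$$\operatorname{Re}\langle\xi,T_{j_t}\cdots T_{j_1}\xi\rangle=2-\operatorname{Re}\langle\xi,y_t\rangle\ge1-2k\gamma_i .$$

Lemma 6, applied once to the whole composition, gives the second bound in (10). $\blacksquare$

### Proof of Proposition 3

Passing to the eighth tensor power of the isometry changes neither $\Gamma/n$ nor $\frac1n\log|W|$. So we assume that $8$ divides $n$.

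*Step 1: Making the symbols nearly conditionally independent.* We condition on a random set of systems, as in [26]. For $\lambda\in\{0,1,2\}^n$, let $W_\lambda$ consist of $W$, every $Y_i$ with $\lambda_i\ge1$, and every $R_i$ with $\lambda_i=2$. Let $e_i$ be the unit vectors. Whenever the entries stay at most 2, put

$$\gamma_{ij}(\lambda)=H(W_{\lambda+e_i})+H(W_{\lambda+e_j})-H(W_\lambda)-H(W_{\lambda+e_i+e_j}).$$

This is nonnegative, by strong subadditivity if $i\ne j$ and by case (b) of Lemma 5 if $i=j$.

For two orderings $\pi,\pi'$ of the $n$ symbols, let $\lambda(s,t)=\sum_{l\le s}e_{\pi_l}+\sum_{l\le t}e_{\pi'_l}$. Telescoping in both indices gives

$$\sum_{s,t=0}^{n-1}\gamma_{\pi_{s+1}\pi'_{t+1}}\big(\lambda(s,t)\big)=2H(WY^n)-H(W)-H(WY^nR^n)=\Gamma. \tag{12}$$

In particular $\Gamma\ge0$.

Choose $\pi$, $\pi'$ and $s,t\in\{0,\dots,n/8-1\}$ independently and uniformly, and write $\lambda=\lambda(s,t)$. Given $s$, $t$ and the two prefixes, $(\pi_{s+1},\pi'_{t+1})$ takes each value $(i,j)$ with $\lambda_i=\lambda_j=0$ with probability at least $n^{-2}$. So (12) implies

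$$\mathbb E\sum_{i,j:\ \lambda_i=\lambda_j=0}\gamma_{ij}(\lambda)\le64\,\Gamma .$$

Exchanging $W$ with $V$ and $Y$ with $R$ replaces $\alpha$ by $-\alpha$. It leaves $\Gamma$ unchanged, because $H(VR^n)=H(WY^n)$. Define $V_{\lambda'}$ and $\gamma'_{ij}(\lambda')$ in this mirrored way, building $\lambda'$ from the *last* $s$ entries of $\pi$ and the last $t$ entries of $\pi'$. The same estimate holds for them. Since $\lambda+\lambda'\le2$ entrywise, the systems $W_\lambda$ and $V_{\lambda'}$ are disjoint.

Fix a choice for which the two sums total at most $128\,\Gamma$. At least $n/2$ symbols have $\lambda_i=\lambda'_i=0$. By Markov's inequality, there is a set $\mathcal I$ of $n/4$ of these such that

$$\sum_{j\in\mathcal I}\big(\gamma_{ij}(\lambda)+\gamma'_{ij}(\lambda')\big)\le512\,\Gamma/n\qquad\text{for all }i\in\mathcal I .$$

*Step 2: Building the chains.* Apply Lemma 7 to $W_\lambda$ and the pairs $Y_iR_i$ with $i\in\mathcal I$. Apply it also, with $-\alpha$, to $V_{\lambda'}$ and the pairs $R_iY_i$. Reversing the order of a pair turns the twisted swap for $-\alpha$ into that for $\alpha$. We obtain a state $\tilde\rho$ containing, for each $i\in\mathcal I$, a chain of $2k$ qutrits

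$$Y_i^{(k-1)}\cdots Y_i^{(1)}\,Y_i\ \big|\ R_i\,R_i^{(1)}\cdots R_i^{(k-1)}.$$

Each neighbouring pair fails with probability at most $\delta=C(k\Gamma/n)^{1/3}$. We choose $c_0$ so small that the hypothesis implies

$$\delta':=4k^2\sqrt\delta\le\frac1{4k}.$$

The left halves are produced locally from $W_\lambda Y_{\mathcal I}$, which has dimension at most $3^{n/2}|W|$. The right halves are produced from the remaining systems. The trace norm of the partial transpose of a state is at most the dimension of either side, and it does not increase under local channels [27]. Writing $\mathrm{pt}$ for transposition of the right halves, we get

$$\|\tilde\rho^{\,\mathrm{pt}}\|_1\le3^{n/2}|W|. \tag{13}$$

*Step 3: A test that accepts each chain.* For a word $w=(a_1,\dots,a_\ell)\in\Delta^\ell$, put

$$\Sigma w=\sum_ra_r,\qquad\chi(w)=\prod_{r<s}\chi(a_r,a_s).$$

Let $p_\ell$ be the distribution of $\Sigma w$ for a uniformly random word. Conjugation by the unitary $|w\rangle\mapsto\chi(w)|w\rangle$ turns each ordinary swap of neighbours into the twisted swap. So the twisted swaps generate a representation of the symmetric group. Since $\Sigma w$ determines $w$ up to permutation, the invariant subspace has the orthonormal basis

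$$|m\rangle_\ell=\big(3^\ell p_\ell(m)\big)^{-1/2}\sum_{\Sigma w=m}\chi(w)|w\rangle,\qquad p_\ell(m)>0 .$$

Let $\bar a=(\frac13,\frac13)$, and let $\Pi$ project onto the span of those $|m\rangle_{2k}$ with $|m-2k\bar a|^2\le16k$. We claim that $\Pi$ accepts each chain with probability at least $\frac12$.

Let $\Psi$ purify the chain. A twisted swap of neighbours moves $\Psi$ by at most $2\sqrt\delta$ in norm, and every permutation is a product of at most $2k^2$ neighbour swaps. Averaging over permutations shows that the component of $\Psi$ outside the invariant subspace has norm at most $\delta'$. The normalized projection $\Psi'$ is therefore at trace distance at most $\delta'$ from $\Psi$.

Measure the word $w$ in $\Psi'$. Its distribution is permutation invariant. In $\Psi$, the two middle letters belong to the untouched systems $Y_iR_i$, so they are independent and uniform. Hence in $\Psi'$ any two letters are within total variation distance $\delta'$ of independent uniform ones. As $|a-\bar a|\le1$ on $\Delta$,

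$$\mathbb E\,|\Sigma w-2k\bar a|^2\le2k+4k^2\cdot2\delta'\le4k .$$

By Markov's inequality, $\Pi$ accepts $\Psi'$ with probability at least $\frac34$. It accepts $\Psi$ with probability at least $\frac34-\delta'\ge\frac12$, as claimed.

*Step 4: The test certifies entanglement.* Stirling's formula gives $\max_xp_k(x)\le C/k$, and $p_{2k}(m)\ge c/k$ for every $m$ occurring in $\Pi$. Hence

$$\Pi\le Ck\,\Omega,\qquad\Omega=\sum_mp_{2k}(m)\,|m\rangle\langle m|_{2k}. \tag{14}$$

Write $p=p_k$. Splitting each word in the middle gives

$$\sqrt{p_{2k}(m)}\,|m\rangle_{2k}=\sum_{x+y=m}\sqrt{p(x)p(y)}\,\chi(x,y)\,|x\rangle_k|y\rangle_k .$$

Take the transpose in an orthonormal basis that contains the vectors $|y\rangle_k$. The nonzero entries of $\Omega^{\mathrm{pt}}$ are then

$$\langle x,y|\Omega^{\mathrm{pt}}|x',y'\rangle=\sqrt{p(x)p(y)p(x')p(y')}\;\chi(x,y')\,\overline{\chi(x',y)},\qquad y-x=y'-x' .$$

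So $\Omega^{\mathrm{pt}}$ is block diagonal in $z=y-x$. Up to zero rows and columns, its blocks are $D_z\Theta D_z^\dagger$, where

$$\Theta_{xx'}=\sqrt{p(x)p(x')}\,\chi(x,x')^2,\qquad D_z=\operatorname{diag}\Big(\sqrt{p(x+z)}\,\chi(x,z)\Big).$$

Here $\|D_z\|_\infty^2\le C/k$, and $\Theta$ is Hermitian. Let $x^1,\dots,x^4$ be independent with distribution $p$, and put $v=x^1-x^3$. Then

$$\operatorname{Tr}\Theta^4=\mathbb E\,\chi(v,x^2-x^4)^2=\mathbb E\,\Big|\frac{1+e^{2\pi i\alpha v_1}+e^{-2\pi i\alpha v_2}}3\Big|^{2k}.$$

The modulus is at most

$$\frac{1+2|\cos\pi\alpha v_1|}3\le1-\tfrac83\|\alpha v_1\|_{\mathbb T}^2 ,$$

and $v_1$ has the distribution of $u$. Thus $\operatorname{Tr}\Theta^4\le\eta_k$, and

$$\|\Omega^{\mathrm{pt}}\|_\infty\le C\eta_k^{1/4}/k. \tag{15}$$

*Step 5: Combining the symbols.* By (13), (14) and (15), there is $\kappa=C\eta_k^{1/4}$ such that every $\mathcal J\subseteq\mathcal I$ satisfies

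$$\operatorname{Tr}\tilde\rho\,\Pi^{\otimes\mathcal J}\le(Ck)^{|\mathcal J|}\,\|\tilde\rho^{\,\mathrm{pt}}\|_1\,\|\Omega^{\mathrm{pt}}\|_\infty^{|\mathcal J|}\le3^{n/2}|W|\,\kappa^{|\mathcal J|}.$$

Measure $\Pi$ on all $n/4$ chains, and let $n_+$ be the number accepted. Summing over subsets gives

$$\mathbb E\,(1+1/\kappa)^{n_+}=\sum_{\mathcal J\subseteq\mathcal I}\kappa^{-|\mathcal J|}\operatorname{Tr}\tilde\rho\,\Pi^{\otimes\mathcal J}\le2^{n/4}\,3^{n/2}\,|W| .$$

Step 3 gives $\mathbb E\,n_+\ge n/8$, so Jensen's inequality yields

$$\frac1n\log|W|\ge\frac18\log\frac1\kappa-\frac14-\frac12\log3\ge\frac1{32}\log\frac1{\eta_k}-C .\qquad\blacksquare$$
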